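\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[scale=0.75]{geometry}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{titlesec}
\usepackage{hyperref}

\titleformat{\subsection}[runin]{\normalfont\bfseries}{\thesubsection.}{0.5em}{}[.]
\titlespacing*{\subsection}{0pt}{1.2ex plus .3ex}{0.6em}
\renewcommand{\labelenumi}{(\roman{enumi})}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bM}{\mathbf{M}}
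\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Diag}{\operatorname{Diag}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\hatx}{\hat{x}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\plog}{\mathsf{L}}

\title{The Exact Measurement Budget of Large Gaussian Linear Systems under Fresh Noise: Adaptive Sampling versus Water-Filling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Noise-aware Kaczmarz methods solve a linear system whose equations can be measured repeatedly, with fresh noise of a known level $\sigma_i$ in row $i$. We ask how many measurements any method needs in this model, and how they should be spread over the rows. We answer both questions asymptotically for Gaussian matrices, Gaussian noise and solutions with bounded i.i.d.\ entries, when the numbers of rows and of measurements are proportional to the dimension. The smallest budget that reaches a given mean squared error is given by an explicit variational formula. The lower bound covers every strategy, including those that know the matrix and choose each row after seeing all previous data. It is matched by an allocation fixed in advance from the noise levels, so adaptivity gains nothing in the leading constant. For sparse solutions whose nonzero entries have a bounded density and are fewer than the rows, the optimal rule at high accuracy is the water-filling law $p_i\propto\sigma_i(\mu-\sigma_i)_+$. The rule $p_i\propto\sigma_i\norm{a_i}$ proposed earlier can lose an arbitrarily large factor. On overdetermined systems, two runs of an averaged Kaczmarz method, separated by a thresholding step, attain the optimal high-accuracy constant. The proof extends the replica formula of random linear estimation to adaptively chosen measurements.
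\end{abstract}

\section{Introduction}\label{sec:intro}
In many sensing tasks an unknown vector $\hatx$ is observed through the rows of a matrix $\bA$, and the instrument can repeat any of its measurements. A repetition costs time or dose, and it returns the same entry of $b=\bA\hatx$ with new noise. Row-action methods such as the Kaczmarz iteration~\cite{Kac37,SV09} and its Bregman variant for sparse solutions~\cite{SL19} suit this situation, because they process each measurement as it arrives. With decreasing step sizes they converge to the noise-free solution~\cite{TTL24}.

When some rows are noisier than others, one has to decide where to measure. Tondji, Mahamat and Tondji~\cite{TMT26} address this with their adaptive averaged Bregman--Kaczmarz (AABK) method. They tie the sampling probabilities $p_i$ to the update weights $w_i$ by the coupling $p_iw_i\propto\norm{a_i}^2$, and show that $p_i\propto\sigma_i\norm{a_i}$ then minimises the noise constant in their error bound. They leave open what the best pair is without the coupling. Behind this lies a larger question. A method that reconstructs while it measures can also use its current estimate to decide which equation to measure again. What is the best accuracy that \emph{any} such method can extract from a given number of measurements? We determine it for large Gaussian systems.

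\subsection{Problem statement}\label{sec:problem}
Let $\bA\in\RR^{m\times n}$ have rows $a_1^\top,\dots,a_m^\top$. A query of row $i$ returns
\begin{equation}\label{eq:model}
 \tilde b=a_i^\top\hatx+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\sigma_i^2),
\end{equation}
with noise that is drawn anew at every query. We let $n\to\infty$ under the following standing assumption.

\begin{assumption}\label{ass:main}\leavevmode
\begin{enumerate}
\item The entries of $\bA$ are i.i.d.\ $\mathcal N(0,1/n)$.
\item The entries of $\hatx$ are independent of $\bA$ and i.i.d.\ with a known law $\pi$ on $[-1,1]$ that is not a point mass.
\item The noise levels are known, deterministic, and lie in a fixed interval $[\sigma_-,\sigma_+]\subset(0,\infty)$. The measures $\frac1n\sum_{i=1}^m\delta_{\sigma_i}$ converge weakly to a finite nonzero measure $\nu$, the \emph{noise profile}. Its mass is $|\nu|=\lim m/n$.
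\end{enumerate}
\end{assumption}

A \emph{strategy with budget $\beta$} makes at most $\beta n$ queries and then returns a vector $x^{\rm out}$. Each row index, the decision to stop, and the output may be arbitrary functions of $\bA$, of all previous answers, and of an independent random seed. We write $N_i$ for the number of queries of row $i$, and
\[
 \Err=\tfrac1n\norm{x^{\rm out}-\hatx}^2
\]
for the error. A strategy is \emph{oblivious} if the counts $N_i$ are fixed before $\bA$ or any data are seen. We call $\pi$ \emph{$\rho$-sparse} if $\pi=(1-\rho)\delta_0+\rho\,\pi_c$, where $0<\rho\le1$ and $\pi_c$ has a bounded density.

\begin{remark}[Scope of the model]\label{rem:scope}
The law $\pi$ carries the prior knowledge that Bregman methods encode in a regulariser $f$. If $\bA$ has full column rank, then $\hatx$ is the minimum-$f$ solution for every $f$. Our lower bounds place no limit on time or memory, so they apply to Bregman--Kaczmarz methods with any regulariser, weights, step sizes and row selection rule. They concern Gaussian matrices, as used in the synthetic experiments of~\cite{TMT26}. We make no claim for structured operators such as the Radon transform.
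\end{remark}

\subsection{Related work}\label{sec:related}
Four lines of research bear on the problem.

\emph{Kaczmarz methods under noise.} With a fixed step, randomised Kaczmarz stops improving at the noise level~\cite{Nee10}, and batching lowers that level~\cite{MTMN21}. Scheduled steps remove it~\cite{MM23,TTL24,TMT26,BORK26}, as does averaging of the iterates~\cite{PJ92,EGW24}. The schedules in~\cite{MM23,TTL24,TMT26,BORK26} and the sampling rule in~\cite{TMT26} are chosen to optimise an upper bound for one family of iterations.

\emph{Optimal design.} Sampling in proportion to the standard deviation goes back to Neyman~\cite{Ney34}. For least squares with a given matrix, the best allocation solves a convex program~\cite{Elf52}, and it can be learned when the variances are unknown~\cite{FPVP21}. The covariance of a linear estimator does not depend on the observed values. For a sparse prior the posterior covariance does, which is why feedback might help.

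\emph{Adaptive sensing.} If arbitrary measurement vectors may be designed, feedback does help sparse recovery~\cite{HCN11,MN14}, although the gain in worst-case mean squared error is at most logarithmic~\cite{ACD13}. Davenport, Massimino, Needell and Woolf~\cite{DMNW16} study the constrained problem in which the vectors come from a fixed list, as they do here. They give examples with limited gains and examples with substantial ones, without determining an optimal constant.

\emph{The replica formula.} For measurements fixed in advance, the limiting Bayes error of a Gaussian linear system was predicted by Tanaka~\cite{Tan02} and by Guo and Verd\'u~\cite{GV05}. Proofs were given by Reeves and Pfister~\cite{RP19} and by Barbier and coauthors~\cite{BMDK20,BKMMZ19}. These are the closest results to ours. They rely on independent measurements and on concentration of the free energy around a deterministic value. Both can fail for an adaptive strategy, whose counts depend on the matrix, the solution and the noise. We build on Mourrat's idea~\cite{Mou20} of identifying such limits through a Hamilton--Jacobi equation.

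\emph{Where this paper sits.} The table locates our result.
\begin{center}
\begin{tabular}{lcc}
\toprule
 & rows chosen in advance & rows chosen adaptively\\
\midrule
rates and bounds & \cite{MM23,TTL24,TMT26} & \cite{ACD13,DMNW16}\\
exact Bayes limit, Gaussian $\bA$ & \cite{RP19,BMDK20,BKMMZ19} & \textbf{this paper}\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Contribution.} Under Assumption~\ref{ass:main} we obtain the following.
\begin{enumerate}
\item The error of every adaptive strategy is bounded below by the replica prediction for the counts that it ends up using (Theorem~\ref{thm:main}).
\item We determine the optimal budget at every accuracy, and show that oblivious strategies attain it (Theorem~\ref{thm:budget}).
\item For $\rho$-sparse priors with $\rho<|\nu|$, we solve the allocation problem in closed form at high accuracy and quantify the loss of other sampling rules (Corollary~\ref{cor:water}).
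\item If in addition $|\nu|>1$, we give a Kaczmarz method with an uncoupled pair $(p,w)$ that attains the optimal high-accuracy constant (Theorem~\ref{thm:kaczmarz}).
\end{enumerate}

\section{Results}\label{sec:results}
The prior enters through one scalar function. For independent $X\sim\pi$ and $G\sim\mathcal N(0,1)$, put
\[
 \mmse(r)=\EE\Var\big(X\mid\sqrt rX+G\big),\qquad
 \iota(r)=\int_0^r\mmse(r')\,dr',\qquad
 R(v)=\sup_{r\ge0}\,\{\iota(r)-rv\}.
\]
To counts $N_1,\dots,N_m$ we attach the \emph{potential}
\begin{equation}\label{eq:potential}
 \Phi(v)=R(v)+\frac1n\sum_{i=1}^m\log\Big(1+\frac{N_iv}{\sigma_i^2}\Big),\qquad 0\le v\le1 .
\end{equation}
For $\epsilon>0$, let $v_\epsilon$ be the smallest $v\in[0,1]$ with $\Phi(v)\le\min\Phi+\epsilon$. For an adaptive strategy, $\Phi$ and $v_\epsilon$ are random.

\subsection{Main theorem}\label{sec:mainthm}
The potential limits what any strategy can achieve.

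\begin{theorem}[Lower bound for adaptive strategies]\label{thm:main}
Let Assumption~\ref{ass:main} hold and fix $\beta,\epsilon>0$. For every sequence of strategies with budget $\beta$,
\[
 \PP\big(\Err\ge v_\epsilon-\epsilon\big)\longrightarrow1\qquad(n\to\infty).
\]
\end{theorem}

\paragraph{Interpretation of Theorem~\ref{thm:main}.}
For counts fixed in advance, the minimiser of $\Phi$ is the replica prediction for the Bayes error. The theorem says that the way in which the counts were chosen cannot improve on it. A strategy may re-measure rows with large residuals, or favour rows that overlap the coordinates about which it is least certain. It is still subject to the bound that its final counts would impose on an oblivious strategy. The statement holds run by run, and it allows $\Phi$ to have several local minima.

\subsection{The optimal budget}\label{sec:budget}
For real $k\ge0$, let $g_\sigma(k,v)$ be the function that equals $\log(1+kv/\sigma^2)$ at integers $k$ and is linear in $k$ between them. An \emph{allocation} is a nonnegative function $k\in L^1(\nu)$, where $k(\sigma)$ is the mean number of queries per row of noise level $\sigma$. Put
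\[
 \Phi_k(v)=R(v)+\int g_\sigma(k(\sigma),v)\,d\nu(\sigma).
\]
We call $k$ \emph{admissible for $D$} if $\Phi_k$ attains its minimum over $[0,1]$ at some $u\le D$, and we define
\begin{equation}\label{eq:B}
 B(D)=\inf\Big\{\int k\,d\nu:\ k\text{ is admissible for }D\Big\},\qquad\inf\emptyset=\infty .
\end{equation}

\begin{theorem}[Adaptivity does not lower the budget]\label{thm:budget}
Let Assumption~\ref{ass:main} hold and let $0<D<1$.
\begin{enumerate}
\item If $\beta<B(D)$, there is $\epsilon>0$ such that $\PP(\Err\le D+\epsilon)\to0$ for every sequence of strategies with budget $\beta$.
\item If $\beta>B(D)$, there are oblivious strategies with budget $\beta$ and $\limsup_n\EE\,\Err\le D$.
\end{enumerate}
\end{theorem}

For a fixed $u$, the constraints $\Phi_k(v)\ge\Phi_k(u)$, $v\ge u$, define a convex set of allocations. Thus~\eqref{eq:B} is a one-parameter family of convex programs. The output in part~(ii) is the posterior mean, which we do not claim to be efficiently computable.

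\subsection{Water-filling versus proportional sampling}\label{sec:water}
At high accuracy, problem~\eqref{eq:B} has a closed-form solution. For $0<\rho<|\nu|$, define the \emph{water level} $\mu$ and the constant $\Psi(\rho)$ by
\begin{equation}\label{eq:water}
 \int\Big(1-\frac\sigma\mu\Big)_+d\nu(\sigma)=\rho,\qquad
 \Psi(\rho)=\int\sigma(\mu-\sigma)_+\,d\nu(\sigma).
\end{equation}

\begin{corollary}[Water-filling law]\label{cor:water}
Let Assumption~\ref{ass:main} hold and let $\pi$ be $\rho$-sparse with $\rho<|\nu|$.
\begin{enumerate}
\item We have $D\,B(D)\to\Psi(\rho)$ as $D\to0$. For every $\mu'>\mu$, the allocation $k(\sigma)=1+\sigma(\mu'-\sigma)_+/D$ is admissible for all small $D$.
\item Let $\varphi>0$ be continuous. Suppose that $\lfloor\beta n\rfloor$ rows are drawn i.i.d.\ with probabilities $p_i\propto(1+o(1))\varphi(\sigma_i)$, where the $o(1)$ may depend on $\bA$ and tends to zero in probability, uniformly in $i$. Define
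\[
 \Psi_\varphi=c\int\varphi\,d\nu,\qquad\text{where $c$ solves}\quad\int\frac{c\,\varphi(\sigma)}{c\,\varphi(\sigma)+\sigma^2}\,d\nu(\sigma)=\rho .
\]
For every $\epsilon>0$ and all large $\beta$, every choice of output satisfies $\PP(\beta\Err\le\Psi_\varphi-\epsilon)\to0$. For $\varphi(\sigma)=\sigma$ we have $\Psi_\varphi>\Psi(\rho)$, unless $\nu$ is concentrated at one point.
\end{enumerate}
\end{corollary}

Since $\max_i|\,\norm{a_i}-1|\to0$ in probability, the case $\varphi(\sigma)=\sigma$ covers the rule of~\cite{TMT26}. The optimal share of a row is instead a parabola in its noise level. It grows up to $\sigma=\mu/2$, then falls, and vanishes from $\sigma=\mu$ on. As $\rho\uparrow|\nu|$ the water level tends to infinity, and the normalised parabola tends to the proportional rule. That rule is therefore the right one for a system with no redundancy. With redundancy, the ratio $\Psi_\varphi/\Psi(\rho)$ can be arbitrarily large (\S\ref{sec:numerics}).

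\subsection{The algorithm}\label{sec:algorithm}
We use the batch-averaged update of~\cite{MTMN21,TMT26} with weights $w_i=\norm{a_i}^2/\sigma_i^2$, and average the iterates as in~\cite{PJ92}. For $S\subseteq\{1,\dots,n\}$, let $a_{i,S}$ be $a_i$ with its entries outside $S$ set to zero. Given $S$, probabilities $p$ and a budget $\beta$, put $J=\lfloor\beta^{2/3}\rfloor$ and $\tau=\lfloor\beta n/J\rfloor$. Starting from $x_0=0$, iterate
\begin{equation}\label{eq:iteration}
 x_{l+1}=x_l-\eta\,\frac n\tau\sum_{j=1}^\tau\frac{a_{i_j}^\top x_l-\tilde b_j}{\sigma_{i_j}^2}\,a_{i_j,S},
\end{equation}
where each step draws $i_1,\dots,i_\tau$ i.i.d.\ from $p$ and queries them. Let $\textsc{Run}(S,p,\beta)$ denote the mean of $x_0,\dots,x_{J-1}$. Each query costs $O(n)$ operations.

\begin{algorithm}[H]
\caption{Water-filling Kaczmarz}\label{alg:wfk}
\KwIn{noise levels $\sigma_i$; water level $\mu$ from~\eqref{eq:water}; budget $\beta$; step size $\eta$.}
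$x^{\rm pilot}\leftarrow\textsc{Run}(\{1,\dots,n\},\text{uniform},\beta^{0.9})$\;
$S\leftarrow\{j:|x^{\rm pilot}_j|>\beta^{-0.4}\}$\;
Set $p_i\propto\sigma_i(\mu-\sigma_i)_+$\;
\Return $\textsc{Run}(S,p,\beta-\beta^{0.9})$\;
\end{algorithm}

\begin{theorem}[An optimal uncoupled pair]\label{thm:kaczmarz}
Let Assumption~\ref{ass:main} hold, let $\pi$ be $\rho$-sparse and let $|\nu|>1$. If $\eta>0$ is a sufficiently small constant, then for every $\epsilon>0$ the error of Algorithm~\ref{alg:wfk} satisfies
\[
 \lim_{\beta\to\infty}\ \limsup_{n\to\infty}\ \PP\big(|\beta\Err-\Psi(\rho)|>\epsilon\big)=0 .
\]
\end{theorem}

By Theorem~\ref{thm:budget} and Corollary~\ref{cor:water}, no strategy has a smaller constant. The second run has $p_iw_i/\norm{a_i}^2\propto(\mu/\sigma_i-1)_+$, whereas the coupling of~\cite{TMT26} makes this quantity constant. The proof is in Appendix~\ref{app:kaczmarz}.

\section{Basic notions}\label{sec:basic}
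We recall some facts on Gaussian channels~\cite{GSV05}. The function $\mmse$ is continuous, decreases strictly from $\Var\pi\le1$ to $0$, and is at most $1/r$. Hence $R$ is convex, nonincreasing and lower semicontinuous on $[0,1]$. It is finite and continuously differentiable on $(0,1]$, and
\begin{equation}\label{eq:duality}
 \iota(r)=\min_{0\le v\le1}\{R(v)+rv\}.
\end{equation}
Put $d(v)=-vR'(v)$. This equals $r\mmse(r)$ at $v=\mmse(r)$ and vanishes for $v\ge\Var\pi$, so $0\le d\le1$. Wu and Verd\'u~\cite{WV11} proved that, for a mixture of a discrete and an absolutely continuous law, $r\mmse(r)$ tends to the weight of the continuous part as $r\to\infty$. For a $\rho$-sparse prior this gives
\begin{equation}\label{eq:dimension}
 d(v)\to\rho\quad(v\to0),\qquad R(0)=\infty .
\end{equation}

We also use the standard filtering equations~\cite{LS01}. Suppose that a bounded random vector $\hatx$ is observed through $dY_t=\bM_t\hatx\,dt+dW_t$. Here $W$ is an independent Brownian motion, and the matrix $\bM_t$ is piecewise constant and determined by the past observations. The posterior has density
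\begin{equation}\label{eq:bayes}
 \Zcal_t^{-1}\exp\Big(\int_0^t(\bM_sx)^\top dY_s-\frac12\int_0^t\norm{\bM_sx}^2ds\Big)
\end{equation}
with respect to the prior, whatever the rule that selects $\bM$. If $\bar x_t$ and $\bC_t$ are its mean and covariance, then
\begin{equation}\label{eq:filter}
 d\bar x_t=\bC_t\bM_t^\top d\widetilde W_t,\qquad
 d\log\Zcal_t=\tfrac12\norm{\bM_t\bar x_t}^2dt+(\bM_t\bar x_t)^\top d\widetilde W_t,
\end{equation}
where $\widetilde W$ is a Brownian motion for the observation filtration. The mutual information is
\begin{equation}\label{eq:duncan}
 I(\hatx;Y_{[0,t]})=\frac12\int_0^t\EE\Tr(\bM_s\bC_s\bM_s^\top)\,ds .
\end{equation}
Writing $\av{\cdot}$ for the posterior average over $x$, the tower rule reads
\begin{equation}\label{eq:tower}
 \EE\av{\phi(x,\text{data})}=\EE\,\phi(\hatx,\text{data}).
\end{equation}

\section{Proofs}\label{sec:proofs}
In \S\ref{sec:shadow}--\ref{sec:mainproof} we fix $\beta$ and a sequence of strategies. Constants $C$ do not depend on $n$ or on the strategy, and $\plog$ denotes a factor bounded by $C\log^Cn$. We set
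\[
 K_0=\log^2n,\qquad K=\log^6n,\qquad\vartheta=n^{-3/4},\qquad T=\beta n/\sigma_-^2 .
\]
The plan is to show that the row being measured has the posterior variance of a typical row. This leads to a Hamilton--Jacobi equation with a random Hamiltonian, which we solve along each run.

\subsection{A shadow matrix}\label{sec:shadow}
Let $W_1,\dots,W_m$ be independent Brownian motions and put $Y_i(q)=q\,a_i^\top\hatx+W_i(q)$. We realise~\eqref{eq:model} by letting the $j$-th query of row $i$ return
\[
 \sigma_i^2\big[Y_i(j/\sigma_i^2)-Y_i((j-1)/\sigma_i^2)\big].
\]
A strategy can depend on $\bA$ discontinuously, which prevents integration by parts in $\bA$. We therefore generate most of the data from a nearby matrix that the strategy does not see. Write
\[
 a_i=\sqrt{1-\vartheta}\,a_i'+\sqrt\vartheta\,a_i'',
\]
where the matrices $\bA'$ and $\bA''$ are independent and have the law of $\bA$. In the \emph{shadow model} the strategy still receives $\bA$, but
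\begin{equation}\label{eq:shadow}
 Y_i(q)=\min(q,K)\,a_i'^\top\hatx+(q-K)_+\,a_i^\top\hatx+W_i(q).
\end{equation}

\begin{lemma}\label{lem:tv}
The total variation distance between the laws of $(\bA,\hatx,Y_1,\dots,Y_m)$ in the two models tends to zero.
\end{lemma}
\begin{proof}
Condition on $(\bA,\hatx)$ and put $b_i=a_i^\top\hatx$. In both models the paths are independent. Each splits into three independent parts: the value $Y_i(K)$, the bridge on $[0,K]$, and the increments after $K$. Only the first part has different laws in the two models, namely
\[
 \mathcal N(Kb_i,K)\qquad\text{and}\qquad\mathcal N\big(K\sqrt{1-\vartheta}\,b_i,\ K+K^2\vartheta\norm{\hatx}^2/n\big).
\]
Their relative entropy is at most $C\vartheta^2(K^2+Kb_i^2)$. Summing over $i$ and averaging gives $Cm\vartheta^2K^2\to0$, and Pinsker's inequality applies.
\end{proof}

It therefore suffices to prove Theorem~\ref{thm:main} in the shadow model, where we work until the end of \S\ref{sec:mainproof}.

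Let a query of row $i$ occupy a time interval of length $\sigma_i^{-2}$, during which $Y_i$ is read at unit speed. At time $t$ the path $Y_i$ has been read up to a point $q_i(t)$. Let $i(t)$ be the current row and $q(t)=q_{i(t)}(t)$. The current measurement vector $a(t)$ is $a'_{i(t)}$ if $q(t)<K$, and $a_{i(t)}$ otherwise. Define
\[
 h_t(v)=\frac v{1+q(t)v}.
\]
From the end of the last query until $T$ the system is idle, and we set $a(t)=0$ and $h_t=0$. Note that $q_i(T)=N_i/\sigma_i^2$.

For the analysis we add a side observation $Z_r=r\hatx+\Xi_r$, where $\Xi$ is an independent Brownian motion in $\RR^n$. The strategy does not see it. Let $\Fcal_{t,r}$ be generated by $\bA$, $\bA'$, the seed, the paths read up to time $t$, and $Z$ on $[0,r]$. The posterior given $\Fcal_{t,r}$ has the form~\eqref{eq:bayes}, with one factor for each kind of observation. Denote its normaliser, mean and covariance by $\Zcal_{t,r}$, $\bar x_{t,r}$ and $\bC_{t,r}$, and put
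\[
 v_{t,r}=\tfrac1n\Tr\bC_{t,r}\in[0,1],\qquad V_{t,r}=a(t)^\top\bC_{t,r}\,a(t).
\]
The equations~\eqref{eq:filter} hold in $t$ for fixed $r$, and in $r$ for fixed $t$. Since $\norm{\bar x}^2\le n$, It\^o's isometry gives
\begin{equation}\label{eq:energy}
 \EE\int_0^T\norm{\bC_{t,r}a(t)}^2dt\le n,\qquad\EE\int_0^\infty\norm{\bC_{t,r}}_F^2\,dr\le n .
\end{equation}
The second bound is familiar from stochastic localisation, see~\cite{EM22}. By~\eqref{eq:tower} and the bound for a maximum of $2m$ Gaussians, for every fixed $p\ge1$,
\begin{equation}\label{eq:moments}
 \EE\av{|a(t)^\top x|^p}\le C\log^{p/2}n,\qquad
 \EE\av{(\norm x^2-n\pi_2)^2}\le n,\qquad\pi_2:=\int x^2d\pi .
\end{equation}

\subsection{Two ways to accumulate information}\label{sec:paths}
We can reveal the side observation before the measurements or after them. The information gained is nearly the same, and this holds along a typical run as well as on average.

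\begin{lemma}\label{lem:paths}
For all $t\le T$ and $r\ge0$,
\[
 \EE\,\Big|\,\iota(r)+\frac1n\int_0^tV_{s,r}\,ds-\frac1n\int_0^tV_{s,0}\,ds-\int_0^rv_{t,r'}\,dr'\Big|\le\frac{(1+r)\plog}{\sqrt n}.
\]
\end{lemma}
\begin{proof}
Write $\simeq$ for equality up to an error of $L^1$ norm at most $(1+r)\plog\sqrt n$. Put $Q_t=\int_0^t(a(s)^\top\hatx)^2ds$. We first show that
\begin{equation}\label{eq:Q}
 \int_0^t\av{(a(s)^\top x)^2}_{s,r}\,ds\simeq Q_t .
\end{equation}
Split the non-idle part of $[0,t]$ into at most $2\beta n$ intervals on which $a(s)$ is constant. The length $\ell\le\sigma_-^{-2}$ of each interval is known at its start. Let $y$ be the increment of the path read during the interval. Subtracting $y^2/\ell-1$ from the interval's contribution to the left side of~\eqref{eq:Q} gives a martingale difference for $(\Fcal_{s,r})_s$. Subtracting it from the contribution to $Q_t$ gives a martingale difference for the filtration enlarged by $\hatx$. By~\eqref{eq:moments} both have second moment at most $\plog$. Summing over the intervals proves~\eqref{eq:Q}.

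The stochastic integrals for $\log\Zcal$ in~\eqref{eq:filter} have second moment at most $n\plog$ in the $t$ direction and $nr$ in the $r$ direction. Moreover $(a^\top\bar x)^2=\av{(a^\top x)^2}-V$ and $\norm{\bar x}^2=\av{\norm x^2}-nv$. With~\eqref{eq:moments} and~\eqref{eq:Q} we obtain
\begin{align*}
 2\log\Zcal_{t,r}-2\log\Zcal_{0,r}&\simeq Q_t-\int_0^tV_{s,r}\,ds,\\
 2\log\Zcal_{t,r}-2\log\Zcal_{t,0}&\simeq nr\pi_2-n\int_0^rv_{t,r'}\,dr'.
\end{align*}
Finally, $2\log\Zcal_{0,r}$ is a sum of $n$ i.i.d.\ terms with mean $r\pi_2-\iota(r)$ and variance at most $C(1+r)^2$. Hence $2\log\Zcal_{0,r}\simeq n(r\pi_2-\iota(r))$. Using the first relation at $r$ and at $0$, and eliminating the normalisers and $Q_t$, gives the claim.
\end{proof}

\subsection{The selected row is typical}\label{sec:local}
The next lemma is the step that controls adaptivity.

\begin{lemma}\label{lem:local}
As $n\to\infty$,
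\[
 \int_0^\infty e^{-r}\;\EE\,\frac1n\int_0^T\big|V_{t,r}-h_t(v_{t,r})\big|\,dt\,dr\longrightarrow0 .
\]
\end{lemma}
\begin{proof}
Idle times contribute nothing. Call row $i$ \emph{heavy} if $q_i(T)>K$. Call a non-idle time $t$ \emph{regular} if $q(t)\le K_0$ and $i(t)$ is not heavy. We fix $r$ and omit the indices $t,r$ where possible.

\emph{Step 1: irregular times.} If $q(t)>K_0$, then $h_t\le1/K_0$, and $Y_{i(t)}(K_0)/K_0$ is an $\Fcal_{t,r}$-measurable estimate of $a(t)^\top\hatx$. Therefore
\[
 \EE\big[V\,\mathbf 1\{q(t)>K_0\}\big]\le2\,\EE\max_i\frac{W_i(K_0)^2}{K_0^2}+2\,\EE\max_i\big((a_i-a_i')^\top\hatx\big)^2\le C\Big(\frac1{K_0}+\vartheta\Big)\log n .
\]
There are at most $T/K$ heavy rows, so the other irregular times have total length at most $K_0T/K$. Since $\EE V^2\le C\log^2n$, Cauchy--Schwarz bounds their contribution to the normalised integral by $C\sqrt{K_0/K}\log n$. All these bounds are $O(1/\log n)$, uniformly in $r$.

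\emph{Step 2: integration by parts.} Put $\Delta=(1+qv)V-v$, so that $|V-h_t(v)|\le|\Delta|$. Define
\[
 F_i=\int_{\{t\text{ regular},\ i(t)=i\}}\tanh(\Delta)\,\bC a_i'\;dt\in\RR^n .
\]
By Cauchy--Schwarz and~\eqref{eq:energy},
\begin{equation}\label{eq:Fnorm}
 \EE\sum_i\norm{F_i}^2\le K_0n .
\end{equation}
Condition on $\bA$, $\hatx$, $Z$, the seed and the entire paths $Y_1,\dots,Y_m$. This fixes the sequence of queried rows. Through~\eqref{eq:bayes}, $F_i$ is then a smooth function of $\bA'$, and it grows at most polynomially together with its derivatives. By~\eqref{eq:shadow}, the rows $a_i'$ are conditionally independent Gaussians. The gradient of the log-density of $a_i'$ is
\[
 -\frac n\vartheta\big(a_i'-\sqrt{1-\vartheta}\,a_i\big)+\big(Y_i(K)-Ka_i'^\top\hatx\big)\hatx
 =-na_i'+n\sqrt{\frac{1-\vartheta}\vartheta}\,a_i''+W_i(K)\,\hatx .
\]
For a vector field $F$ in the variable $a$, write $\Dcal F=a^\top F-\frac1n\dv F$. Integration by parts in $a=a_i'$ gives
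\begin{equation}\label{eq:stein}
 \sum_i\EE\,\Dcal F_i=\sqrt{\frac{1-\vartheta}\vartheta}\;\EE\sum_ia_i''^\top F_i+\frac1n\,\EE\sum_iW_i(K)\,\hatx^\top F_i .
\end{equation}
By~\eqref{eq:Fnorm}, the last term is at most $\plog\sqrt n$ in absolute value.

The first term is a selection bias, which we bound by counting, in the spirit of~\cite{RZ20}. For each deterministic sequence $\mathbf i$ of at most $\beta n$ row indices, let $F^{\mathbf i}=(F_i^{\mathbf i})_i$ be the field obtained by querying $\mathbf i$. There are at most $(m+1)^{\beta n}$ such sequences. The field $F^{\mathbf i}$ depends on $\bA''$ only through the rows that are heavy for $\mathbf i$, and it vanishes on those rows. Hence
\[
 \Gamma_{\mathbf i}=\frac{\sqrt n\,\sum_ia_i''^\top F_i^{\mathbf i}}{(\sum_i\norm{F_i^{\mathbf i}}^2)^{1/2}}
\]
is standard normal conditionally on $F^{\mathbf i}$, unless $F^{\mathbf i}=0$, in which case we set $\Gamma_{\mathbf i}=0$. It follows that $\EE\max_{\mathbf i}\Gamma_{\mathbf i}^2\le Cn\log n$. The actual field is one of the $F^{\mathbf i}$, so Cauchy--Schwarz and~\eqref{eq:Fnorm} give $|\EE\sum_ia_i''^\top F_i|\le\plog\sqrt n$. Since $\vartheta=n^{-3/4}$, equation~\eqref{eq:stein} yields
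\begin{equation}\label{eq:steinbound}
 \Big|\sum_i\EE\,\Dcal F_i\Big|\le\plog\,n^{7/8}.
\end{equation}

\emph{Step 3: evaluating the left side.} Fix a non-idle time with $q=q(t)\le K_0$. Put $a=a'_{i(t)}$ and
\[
 \tilde x=x-\bar x,\qquad u=a^\top\tilde x,\qquad s=Y_{i(t)}(q)-q\,a^\top x .
\]
The log-likelihood has gradient $sx$ in $a$. Thus $\nabla_a\av\phi=\Cov(\phi,sx)$ for any function $\phi$ of $x$ alone, where $\Cov$ refers to the posterior. Since $\bC a=\av{u\tilde x}$, we get
\[
 \dv(\bC a)=nv+\av{us\,\tilde x^\top x}-(\bC a)^\top\av{sx}.
\]
Now $\av{us}=-qV$. Also $\tilde x^\top x=nv+n\chi$, where
\[
 \chi=\tfrac1n\big(\norm x^2-\av{\norm x^2}\big)-\tfrac1n\bar x^\top\tilde x .
\]
Therefore $\Dcal(\bC a)=\Delta-\av{us\chi}+\frac1n(\bC a)^\top\av{sx}$. By the product rule,
\begin{equation}\label{eq:pointwise}
 \big|\Dcal(\tanh(\Delta)\,\bC a)-\Delta\tanh\Delta\big|\le|\av{us\chi}|+\frac{\norm{\bC a}}n\big(\norm{\av{sx}}+\norm{\nabla_a\Delta}\big).
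\end{equation}
We bound the right side in expectation on the event $\{q(t)\le K_0\}\in\Fcal_{t,r}$, which contains the event that $t$ is regular. At $x=\hatx$ we have $s=W_{i(t)}(q)$. By~\eqref{eq:tower} and~\eqref{eq:moments}, all fixed moments of $s$ and $u$ are thus at most $\plog$. Further,
\[
 \nabla_aV=2\av{u\tilde x}+\Cov(u^2,sx),\qquad\nabla_av=\Cov(\norm{\tilde x}^2/n,\,sx).
\]
As $\norm x\le\sqrt n$, both $\av{sx}$ and $\nabla_a\Delta$ have expected squared norm at most $n\plog$. By~\eqref{eq:energy}, the second term in~\eqref{eq:pointwise} then has expected time integral at most $\plog\sqrt n$.

For the first term, \eqref{eq:moments} gives $\EE\av{\chi^2}\le2(1+\EE\norm\bC_F)/n$. Its expectation is thus at most $\plog\,((1+\EE\norm\bC_F)/n)^{1/2}$. By Jensen's inequality and~\eqref{eq:energy}, the integral of this bound against $e^{-r}dr\,dt$ is at most $\plog\,n^{3/4}$. Together with~\eqref{eq:steinbound},
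\[
 \int_0^\infty e^{-r}\;\EE\,\frac1n\int_{\{t\text{ regular}\}}\Delta\tanh\Delta\;dt\,dr\le\plog\,n^{-1/8}.
\]
Since $|\Delta|\le\epsilon+(C/\epsilon)\Delta\tanh\Delta$ for every $\epsilon\in(0,1)$, the lemma follows.
\end{proof}

\subsection{Solving the equation along a run}\label{sec:hj}
Define
\[
 U_t(r)=\min_{0\le v\le1}\Big\{R(v)+rv+\frac1n\sum_{i=1}^m\log(1+q_i(t)v)\Big\},
\]
and let $v^*_{t,r}$ be the smallest minimiser. Both are $\Fcal_{t,0}$-measurable. The function $U$ is Lipschitz. It is concave in $r$ with right derivative $v^*_{t,r}$, which is therefore nonincreasing and right-continuous in $r$. For fixed $r$, the envelope theorem gives $\partial_tU_t(r)=h_t(v^*_{t,r})/n$ for almost every $t$. By~\eqref{eq:duality},
\begin{equation}\label{eq:U}
 U_t(r)=\iota(r)+\frac1n\int_0^th_s(v^*_{s,r})\,ds,\qquad U_T(0)=\min\Phi .
\end{equation}

\begin{proposition}[Replica formula along a run]\label{prop:replica}
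For every fixed $r\ge0$,
\[
 \EE\,\Big|\frac1n\int_0^TV_{s,0}\,ds+\int_0^rv_{T,r'}\,dr'-U_T(r)\Big|\longrightarrow0 .
\]
\end{proposition}

The proof adapts the uniqueness argument for semiconcave solutions of Hamilton--Jacobi equations, which is due to Douglis~\cite{Dou65} and was used for inference problems in~\cite{Mou20}. That argument needs $v_{t,r}$ to be monotone in $r$. Here it is only a supermartingale, but this suffices because the coefficient that arises is convex and decreasing in $v_{t,r}$.

\begin{proof}
Put
\[
 \omega_t(r)=\frac1n\int_0^tV_{s,0}\,ds+\int_0^rv_{t,r'}\,dr'-U_t(r),\qquad
 \tilde\omega_t(r)=\frac1n\int_0^t\big[h_s(v_{s,r})-h_s(v^*_{s,r})\big]ds .
\]
By Lemmas~\ref{lem:paths} and~\ref{lem:local} and by~\eqref{eq:U},
\[
 \epsilon_n:=\sup_{t\le T}\ \EE\int_0^\infty|\omega_t-\tilde\omega_t|\,e^{-r}dr\longrightarrow0 .
\]
Almost everywhere we have $\partial_r\omega_t=v_{t,r}-v^*_{t,r}\in[-1,1]$ and
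\[
 \partial_t\tilde\omega_t=\frac1n\,c_t\,\partial_r\omega_t,\qquad
 c_t(r)=\frac1{(1+q(t)v_{t,r})(1+q(t)v^*_{t,r})}\in[0,1],
\]
with $c_t=0$ at idle times.

Fix $t$. The process $nv_{t,r}=\av{\norm x^2}-\norm{\bar x}^2$ is a continuous supermartingale for $(\Fcal_{t,r})_{r\ge0}$. Hence $1/(1+q(t)v_{t,r})$ is a submartingale. The other factor of $c_t$ is positive, nondecreasing and $\Fcal_{t,0}$-measurable. So $c_t$ is a bounded right-continuous submartingale.

Let $\psi(z)=\sqrt{1+z^2}-1$ and $\phi(r)=e^{-r}\psi(\omega_t(r))$. The process $\phi$ is nonnegative, adapted and absolutely continuous, and $\phi$ and $\phi'$ decay exponentially. On a grid $r_j=j\delta$, the submartingale property gives
\[
 \EE\sum_{j\ge0}c_t(r_{j+1})\big[\phi(r_{j+1})-\phi(r_j)\big]
 \le\EE\sum_{j\ge0}\big[c_t(r_{j+1})\phi(r_{j+1})-c_t(r_j)\phi(r_j)\big]\le0 .
\]
Letting $\delta\to0$ yields $\EE\int_0^\infty c_t\phi'\,dr\le0$ by dominated convergence. Since $e^{-r}\partial_r\psi(\omega_t)=\phi'+\phi$ and $c_t\le1$,
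\begin{equation}\label{eq:submart}
 \EE\int_0^\infty c_t\,\psi'(\omega_t)\,\partial_r\omega_t\;e^{-r}dr\le\EE\int_0^\infty\psi(\omega_t)\,e^{-r}dr .
\end{equation}

Now put $\Theta(t)=\EE\int_0^\infty\psi(\tilde\omega_t)e^{-r}dr$. Both $\psi$ and $\psi'$ are $1$-Lipschitz, so~\eqref{eq:submart} gives, for almost every $t$,
\[
 n\,\Theta'(t)=\EE\int_0^\infty c_t\,\psi'(\tilde\omega_t)\,\partial_r\omega_t\;e^{-r}dr\le\Theta(t)+2\epsilon_n .
\]
As $\Theta(0)=0$, Gronwall's lemma gives $\Theta(T)\le2\epsilon_ne^{T/n}\to0$. Consequently $\EE\int_0^\infty|\omega_T|e^{-r}dr\to0$. Since $\omega_T$ is $1$-Lipschitz, $\EE|\omega_T(r)|\to0$ for every $r\ge0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:mainproof}
Projecting $x^{\rm out}$ onto $[-1,1]^n$ does not increase the error, so we assume that it lies there. It is $\Fcal_{T,0}$-measurable. Conditionally on $\Fcal_{T,r}$, the error $\Err$ therefore has mean at least $v_{T,r}$. Expanding the square and using~\eqref{eq:moments}, we see that its expected conditional variance is at most $C(1+\EE\norm{\bC_{T,r}}_F)/n$. By~\eqref{eq:energy},
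\[
 \int_0^\epsilon\EE\,(v_{T,r}-\Err)_+\,dr\longrightarrow0 .
\]
Apply Proposition~\ref{prop:replica} at $r=\epsilon$ and at $r=0$. Up to terms that tend to zero in probability,
\[
 \Err\ \ge\ \frac1\epsilon\int_0^\epsilon v_{T,r}\,dr\ =\ \frac{U_T(\epsilon)-U_T(0)}\epsilon\ \ge\ v^*_{T,\epsilon},
\]
where the last step uses concavity. Finally $\Phi(v^*_{T,\epsilon})\le U_T(\epsilon)\le\min\Phi+\epsilon$, so $v^*_{T,\epsilon}\ge v_\epsilon$. This proves the theorem in the shadow model. The event in the theorem depends only on $\bA$, $\hatx$, the paths and the seed, so Lemma~\ref{lem:tv} transfers it to the model~\eqref{eq:model}. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:budget}}\label{sec:budgetproof}
We use the following fact repeatedly. For $v\ge u$, the function $g_\sigma(k,v)-g_\sigma(k,u)$ is nondecreasing and concave in $k$, because it interpolates $\log\frac{\sigma^2+kv}{\sigma^2+ku}$. In particular, increasing an admissible allocation keeps it admissible.

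\emph{Lower bound.} We claim that for some $\epsilon>0$ and all large $n$, all counts with $\sum_iN_i\le\beta n$ satisfy $v_\epsilon>D+2\epsilon$. Part~(i) then follows from Theorem~\ref{thm:main}.

Otherwise there are, along a subsequence, such counts and points $u_n\to u\le D$ with $\Phi(u_n)-\min\Phi\to0$. The measures $\frac1n\sum_i\delta_{(\sigma_i,N_i)}$ are tight. Along a further subsequence they converge to a measure $\lambda$ on $[\sigma_-,\sigma_+]\times\{0,1,2,\dots\}$ with first marginal $\nu$. The functions $\Phi-R$ are Lipschitz with constant $\beta/\sigma_-^2$, and the logarithms in them are uniformly integrable. They thus converge uniformly to
\[
 G(v)=\int\log(1+jv/\sigma^2)\,d\lambda(\sigma,j).
\]
By lower semicontinuity, $u$ minimises $R+G$. Let $k(\sigma)$ be the conditional mean of $j$ given $\sigma$ under $\lambda$. Jensen's inequality gives, for $v\ge u$,
\[
 \Phi_k(v)-\Phi_k(u)\ge(R+G)(v)-(R+G)(u)\ge0 ,
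\]
so $k$ is admissible for $D$. By Fatou's lemma,
\begin{equation}\label{eq:fatou}
 \int\phi\,k\,d\nu\le\liminf\frac1n\sum_i\phi(\sigma_i)N_i\qquad\text{for all continuous }\phi\ge0 .
\end{equation}
Taking $\phi=1$ gives $B(D)\le\beta$, a contradiction.

\emph{Upper bound.} For oblivious and uniformly bounded counts, we have $q_i(T)<K$ for large $n$. The shadow model is then exactly the model~\eqref{eq:model} with the matrix $\bA'$. Proposition~\ref{prop:replica} at $r=0$ and~\eqref{eq:duncan} give the replica formula in its usual form,
\begin{equation}\label{eq:mi}
 \tfrac2nI(\hatx;\text{data}\mid\bA)=\min\Phi+o(1).
\end{equation}

Fix $D'\in(D,1)$ and take an admissible $k$ with $\int k\,d\nu<\beta$. Add a small positive constant to $k$, keeping its cost below $\beta$. This adds a strictly increasing function to $\Phi_k$, so now
\begin{equation}\label{eq:gap}
 \min_{[D',1]}\Phi_k>\min_{[0,1]}\Phi_k .
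\end{equation}
This gap survives small uniform perturbations of $\Phi_k-R$. Approximate $k$ in $L^1(\nu)$ by a bounded step function on short intervals with $\nu$-null endpoints. On each interval, realise its value by giving suitable fractions of the rows the two neighbouring integer counts. Then reserve $\ell=\lfloor\delta n\rfloor$ rows and set their counts to zero. If the approximation is fine enough and $\delta>0$ is small, then for large $n$ all minimisers of the resulting potential $\Phi^0$ lie in $[0,D']$, and at least $\ell$ queries remain.

Query each reserved row once, and add independent noise to raise its variance to $1/\kappa$, where $0<\kappa\le\sigma_+^{-2}$. The potential becomes $\Phi^0+\frac\ell n\log(1+\kappa v)$, so its minimum rises by at most $\ell\kappa D'/n$. By~\eqref{eq:mi}, the reserved rows add at most $\frac12\ell\kappa D'+o(n)$ to the mutual information.

Let $e$ be the expected error of the posterior mean given all these data. Consider a reserved row $a$, and let $V(q)$ be the posterior variance of $a^\top\hatx$ when this row has been read to precision $q\le\kappa$. The posterior formed before its query is independent of $a$, so $\EE V(0)\ge e$. By~\eqref{eq:filter},
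\[
 \frac d{dq}\EE V(q)=-\EE V(q)^2\ge-\EE(a^\top\hatx)^4\ge-3 .
\]
By~\eqref{eq:duncan}, each reserved row thus adds at least $\frac12\kappa(e-3\kappa)$ to the information. Hence $\limsup_ne\le D'+3\kappa$. Letting $D'\downarrow D$ and $\kappa\downarrow0$ along a diagonal sequence proves part~(ii). \hfill$\square$

\subsection{Proof of Corollary~\ref{cor:water}}\label{sec:waterproof}
The function $\sigma^2z-\mu^2z/(1+z)$ has the unique minimiser $z_*(\sigma)=(\mu/\sigma-1)_+$ on $z\ge0$. It satisfies $z_*/(1+z_*)=(1-\sigma/\mu)_+$ and $\sigma^2z_*=\sigma(\mu-\sigma)_+$. Integrating, we find for every function $z\ge0$ that
\begin{equation}\label{eq:lagrange}
 \int\frac z{1+z}\,d\nu\ge\rho\quad\Longrightarrow\quad\int\sigma^2z\,d\nu\ge\Psi(\rho),
\end{equation}
with equality on the right only if $z=z_*$ $\nu$-almost everywhere. The function $\Psi$ is continuous on $(0,|\nu|)$.

\emph{Part (i).} Let $k$ be admissible for $D$, with minimiser $u\le D$. By~\eqref{eq:dimension} we have $u>0$, so $\Phi_k'(u)=0$. The function $u\,\partial_vg_\sigma(k,u)$ interpolates $ku/(\sigma^2+ku)$, which is concave in $k$. Hence
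\begin{equation}\label{eq:stationary}
 \int\frac{k(\sigma)u}{\sigma^2+k(\sigma)u}\,d\nu\ge d(u).
\end{equation}
For small $D$, \eqref{eq:lagrange} applies with $z=ku/\sigma^2$ and with $d(u)$ in place of $\rho$. It gives $D\int k\,d\nu\ge\Psi(d(u))$. By~\eqref{eq:dimension}, $\liminf_{D\to0}DB(D)\ge\Psi(\rho)$.

Conversely, let $\mu'>\mu$, and let $\rho'>\rho$ correspond to $\mu'$ in~\eqref{eq:water}. For $k=1+\sigma(\mu'-\sigma)_+/D$ we have $\lfloor k\rfloor D/\sigma^2\ge(\mu'/\sigma-1)_+$. Thus $v\Phi_k'(v)\ge\rho'-d(v)$ for $v\ge D$. Choose $v_0\in(0,1)$ with $d\le(\rho+\rho')/2$ on $(0,v_0]$, and let $D<v_0$. Then $\Phi_k$ increases on $[D,v_0]$, by at least $\frac12(\rho'-\rho)\log(v_0/D)$. On $[v_0,1]$ it decreases by at most $\log(1/v_0)$. So $k$ is admissible for small $D$. Its cost is $|\nu|+\Psi(\rho')/D$, and letting $\mu'\downarrow\mu$ completes part~(i).

\emph{Part (ii).} We may assume $\epsilon<\Psi_\varphi$. Put $D=(\Psi_\varphi-\epsilon)/\beta$ and $k=\beta\varphi/\int\varphi\,d\nu$. By the law of large numbers, $\frac1n\sum_iN_i\delta_{\sigma_i}\to k\,\nu$ weakly in probability. Suppose that $\PP(\Err\le D)\not\to0$. By Theorem~\ref{thm:main}, we can then select along a subsequence realisations of the counts that have this limit and whose potentials have approximate minimisers $u_n\le D+o(1)$. The argument leading to~\eqref{eq:fatou} produces an admissible allocation below $k$. So $k$ is admissible, and~\eqref{eq:stationary} holds for some $u\le D$.

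But $ku\le c'\varphi$ for a constant $c'<c$ that does not depend on $\beta$. The left side of~\eqref{eq:stationary} is therefore bounded by a constant smaller than $\rho$, which contradicts~\eqref{eq:dimension} for large $\beta$. Finally, $c/\sigma=z_*(\sigma)$ holds for at most one value of $\sigma$. The last claim thus follows from the equality case of~\eqref{eq:lagrange}. \hfill$\square$

\section{Numerical examples}\label{sec:numerics}
Table~\ref{tab:constants} evaluates the constants of Corollary~\ref{cor:water} for $\rho=0.1$. The entries come from the formulas and are not simulations. The first two profiles have the proportions of the synthetic experiments in~\cite{TMT26}: $m/n=20$, with one row in twenty noisier than the rest by a factor $M$.

\begin{table}[htb]\centering
\caption{The optimal high-accuracy constant $\Psi(\rho)$, and the lower bounds $\Psi_\varphi$ for two other sampling rules. The bounds hold whatever weights and estimator are used.}\label{tab:constants}
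\begin{tabular}{lcccc}
\toprule
Noise profile $\nu$ & $\mu$ & water-filling & uniform & $p_i\propto\sigma_i\norm{a_i}$\\
\midrule
$19\,\delta_1+\delta_{10}$ & $1.005$ & $0.101$ & $0.106$ & $0.153$\\
$19\,\delta_1+\delta_{500}$ & $1.005$ & $0.101$ & $0.106$ & $2.75$\\
$0.08\,\delta_1+0.12\,\delta_{10}$ & $12.8$ & $4.30$ & $4.79$ & $5.36$\\
\bottomrule
\end{tabular}
\end{table}

For $\nu=19\delta_1+\delta_M$ with $M\ge2$, the noisy rows lie above the water level, and $\Psi(\rho)$ does not depend on $M$. The proportional rule has $c\ge1/200$ and hence $\Psi_\varphi\ge M/200$, so its loss is unbounded. In the third profile the quiet rows are too few to determine the solution. Water-filling then measures each noisy row about $2.4$ times as often as each quiet one.

\section{Conclusion}\label{sec:conclusion}
For large Gaussian systems with fresh Gaussian noise and a bounded i.i.d.\ prior, we have identified the number of measurements needed for any given accuracy. Feedback does not change its leading constant. For sparse solutions at high accuracy, the best allocation is a parabola in the noise level. On overdetermined systems a Kaczmarz method attains this optimum, with a sampling and weighting pair outside the coupling of~\cite{TMT26}.

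Algorithm~\ref{alg:wfk} uses thresholding and iterate averaging, and we have not shown that the last iterate of AABK can reach the same constant. We also leave open efficient attainment at moderate accuracy and for underdetermined systems. For structured operators, Lemma~\ref{lem:local} indicates where a gain from feedback would have to come from: the posterior variance of the selected row must differ from what its count and the current mean squared error predict.

\appendix
\section{Proof of Theorem~\ref{thm:kaczmarz}}\label{app:kaczmarz}
In this appendix, constants $c,C>0$ may depend on $\pi$, $\nu$, $\sigma_\pm$ and $\eta$, but not on $n$ or $\beta$. We call an event \emph{typical} if its probability tends to one when first $n\to\infty$ and then $\beta\to\infty$. We write $\bA_S$ for the columns of $\bA$ in $S$, and identify vectors supported on $S$ with elements of $\RR^S$.

We use two facts on Gaussian matrices. First, the singular values of a standard Gaussian $m_1\times n_1$ matrix with $m_1\ge n_1$ lie within $\sqrt{n_1}+t$ of $\sqrt{m_1}$ with probability at least $1-2e^{-t^2/2}$~\cite{DS01}. Since $|\nu|>1$, the event
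\begin{equation}\label{eq:goodA}
 \max_i\norm{a_i}\le2,\qquad c\,\mathbf I\preceq\bA^\top\bA\preceq C\,\mathbf I
\end{equation}
is therefore typical, and we work on it.

Second, let $S_0$ be independent of $\bA$ with $|S_0|/n\to\rho$, and let $z\ge0$ be continuous with $\nu(z>0)>\rho$. The Marchenko--Pastur equation~\cite{MP67}, evaluated at zero, gives
\begin{equation}\label{eq:mp}
 \frac1n\Tr\big(\bA_{S_0}^\top\Diag(z(\sigma_i))\,\bA_{S_0}\big)^{-1}\to\gamma\quad\text{in probability},\qquad\int\frac{\gamma z}{1+\gamma z}\,d\nu=\rho .
\end{equation}
Evaluation at zero is justified because the first fact keeps the spectrum away from zero.

\paragraph{Step 1: one run.}
Fix $\bA$, $\hatx$, $S$ and $p$. Suppose that $np_i\le C$ and
\[
 \bH_S:=\bA_S^\top\Diag(np_i/\sigma_i^2)\,\bA_S\succeq c\,\mathbf I .
\]
Let $\eta\le1/\norm{\bH_S}$. By~\eqref{eq:goodA} this holds for a small constant $\eta$, uniformly in $S$. Let $x^\circ\in\RR^S$ be the point at which the mean update in~\eqref{eq:iteration} vanishes. Then $\norm{x^\circ-\hatx}\le C\norm{\hatx_{S^c}}$. With $e_l=x_l-x^\circ$,
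\[
 e_{l+1}=e_l-\eta\,(\bH_Se_l-\zeta_l-\zeta_l'),\qquad
 \zeta_l=\frac n\tau\sum_{j=1}^\tau\frac{\varepsilon_j}{\sigma_{i_j}^2}\,a_{i_j,S}.
\]
The $\zeta_l$ are i.i.d.\ and centred, with covariance $n\bH_S/\tau$. The sampling errors $\zeta_l'$ are martingale differences with $\EE\norm{\zeta_l'}^2\le C(n/\tau)\,\EE\norm{x_l-\hatx}^2$. Since $n/\tau\le C\beta^{-1/3}$, the recursion gives, for large $\beta$,
\[
 \EE\norm{e_l}^2\le Cn\big((1-c)^l+\beta^{-1/3}\big).
\]
Summing the recursion yields
\[
 \frac1J\sum_{l<J}e_l=\bH_S^{-1}\Big(\frac{e_0-e_J}{\eta J}+\frac1J\sum_{l<J}\zeta_l+\frac1J\sum_{l<J}\zeta_l'\Big).
\]
Hence $\textsc{Run}(S,p,\beta)-\hatx=\xi+\xi'$, where $\xi=J^{-1}\bH_S^{-1}\sum_l\zeta_l$ and
\begin{equation}\label{eq:run}
 \EE\norm\xi^2=\frac n{J\tau}\Tr\bH_S^{-1},\qquad
 \EE\norm{\xi'}^2\le C\big(n\beta^{-4/3}+\norm{\hatx_{S^c}}^2\big).
\end{equation}

\paragraph{Step 2: the pilot run.}
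Put $\theta=\beta^{-0.4}$, let $S_0$ be the support of $\hatx$, and write $y=x^{\rm pilot}-\hatx=\xi+\xi'$. By~\eqref{eq:run} with budget $\beta^{0.9}$,
\[
 \EE\norm\xi^2\le Cn\beta^{-0.9},\qquad\EE\norm{\xi'}^2\le Cn\beta^{-1.2}.
\]
Thus $\norm\xi^2\le n\beta^{-0.85}$ is typical. The law of $\xi$ is rotation invariant, because the law of $\bA$ and the event~\eqref{eq:goodA} are invariant under $\bA\mapsto\bA\mathbf O$ for orthogonal $\mathbf O$. Given such a norm, each $\xi_j$ is therefore sub-Gaussian with variance proxy $C\beta^{-0.85}$, which is smaller than $\theta^2$ by a power of $\beta$. Moreover,
\[
 y_j^2\,\mathbf 1\{|y_j|>\theta\}\le4\xi_j^2\,\mathbf 1\{|\xi_j|>\theta/2\}+4\xi_j'^2 .
\]
By Markov's inequality, $\sum_jy_j^2\,\mathbf 1\{|y_j|>\theta\}\le n\beta^{-1.1}$ is typical.

Every $j\in S\setminus S_0$ has $|y_j|>\theta$. Every $j\in S_0\setminus S$ has either $|\hatx_j|\le2\theta$ or $|y_j|>\max(\theta,|\hatx_j|/2)$. As $\pi_c$ has a bounded density, typically at most $C\theta n$ indices satisfy $0<|\hatx_j|\le2\theta$. So typically
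\begin{equation}\label{eq:support}
 |S\,\triangle\,S_0|\le Cn\beta^{-0.3},\qquad\norm{\hatx_{S^c}}^2\le Cn\beta^{-1.1}.
\end{equation}

\paragraph{Step 3: the second run.}
Here $np_i/\sigma_i^2=z_*(\sigma_i)/\Psi_n$, where $\Psi_n\to\Psi(\rho)$. By~\eqref{eq:water} we have $\nu(z_*>0)>\rho$, so at least $(\rho+c)n$ rows satisfy $z_*(\sigma_i)\ge c$. Apply the singular value bound to these rows, and take a union bound over all sets $S'$ with $|S'\triangle S_0|\le\delta n$, for a small constant $\delta>0$. Typically, $\bH_{S'}\succeq c\,\mathbf I$ for all of them.

By~\eqref{eq:support}, this covers $S$, $S_0$ and $S\cup S_0$ when $\beta$ is large. Eigenvalue interlacing then gives
\[
 |\Tr\bH_S^{-1}-\Tr\bH_{S_0}^{-1}|\le Cn\beta^{-0.3}.
\]
For $z=z_*$, equation~\eqref{eq:water} shows that $\gamma=1$ in~\eqref{eq:mp}. Hence $\frac1n\Tr\bH_{S_0}^{-1}\to\Psi(\rho)$ in probability.

The second run uses fresh indices and fresh noise, so~\eqref{eq:run} applies conditionally on $\bA$, $\hatx$ and $S$. With~\eqref{eq:support}, we obtain a typical event $\mathcal G$ such that
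\[
 \limsup_{\beta\to\infty}\ \limsup_{n\to\infty}\ \EE[\beta\Err\,\mathbf 1_{\mathcal G}]\le\Psi(\rho).
\]
By Theorem~\ref{thm:budget}(i) and Corollary~\ref{cor:water}(i), the event $\beta\Err>\Psi(\rho)-\epsilon$ is typical for every $\epsilon>0$. Together, these two statements imply that $|\beta\Err-\Psi(\rho)|\le\epsilon$ is typical for every $\epsilon>0$. \hfill$\square$

\end{document}
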